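# A Short Proof of Soundness and Completeness for the Order of Magnitude Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof that Wilson's order of magnitude calculus is sound and complete for its semantics in rational functions of an infinitesimal. Up to a power of the infinitesimal, the meaning of each element is the preimage of a half-line or of the real line under evaluation at zero. One identity for preimages then yields the whole addition rule, with soundness and completeness together. All three of Wilson's theorems are obtained under their original hypotheses: the representation by sets, the theorem on arithmetic formulae without repeated symbols, and the theorem on expected utility over a finite set of outcomes.

## 1 Introduction

The calculus of [Wilson, 95] records only the sign and the order of magnitude of a quantity, so each of its elements stands for a set of extended reals. The main result of that paper is that calculating with the elements gives exactly the same answers as calculating with the sets. This is stated for single operations (Theorem 1), for arithmetic formulae (Theorem 2) and for expected utility (Theorem 3). No proofs are printed there, and that of Theorem 1 is called "tedious but straight-forward".

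The tedium lies in addition. A direct check splits into cases by signs and by orders. Each case needs two inclusions, one of which requires decomposing a given extended real as a sum. We replace this check by one calculation, which reduces addition of the sets to addition of half-lines and lines in $\mathbb{R}$.

Sections 2 and 3 recall the definitions. Section 4 proves Theorems 1 and 2, and section 5 proves Theorem 3; the numbering is Wilson's. Section 6 compares the argument with the route to Theorem 1 available from tropical algebra. No cited result is used in the proofs.

## 2 The Extended Reals

The extended reals are the field $\mathbb{R}^*=\mathbb{R}(\epsilon)$ of real rational functions, ordered so that $r>0$ when $r(x)>0$ for all sufficiently small real $x>0$.

Let $\mathcal O$ be the subring of functions with no pole at $0$. Evaluation $h\mapsto h(0)$ is a ring homomorphism from $\mathcal O$ onto $\mathbb{R}$. A non-zero $r\in\mathbb{R}^*$ factorises uniquely as $\epsilon^n h$ with $n\in\mathbb{Z}$, $h\in\mathcal O$ and $h(0)\neq0$. The sign of $r$ is that of $h(0)$, and its *order* $\hat r$ is $n$. We put $\hat 0=\infty$ and $\epsilon^\infty=0$.

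Sums, products, negatives and inverses of sets are taken elementwise; for example, $S+T=\{s+t: s\in S,\ t\in T\}$. The inverse $S^{-1}$ is defined only when $0\notin S$. We write $S>T$ when every element of $S$ exceeds every element of $T$.

## 3 The Calculus

### 3.1 Elements and their Meanings

The set $\mathbb{R}^o$ consists of the pairs $(\sigma,n)$ with *sign* $\sigma\in\{+,-,0\}$ and $n\in\mathbb{Z}$, together with the pair $(0,\infty)$. We abbreviate $(0,\infty)$ to $0$ and $(+,0)$ to $1$. Each $a\in\mathbb{R}^o$ has as its meaning a non-empty set $a^*\subseteq\mathbb{R}^*$:

$$(+,n)^*=\{r>0:\hat r=n\},\qquad (-,n)^*=\{r<0:\hat r=n\},\qquad (0,n)^*=\{r:\hat r\geq n\}.$$

An ***interpretation*** of an $\mathbb{R}^o$-valued function $f$ is a function $g$ on the same domain with $g(x)\in f(x)^*$ for every $x$.

### 3.2 Operations and Ordering

**Multiplication:** Put $(\sigma,m)(\tau,n)=(\sigma\otimes\tau,m+n)$, where $\otimes$ is the usual product of signs. The inverse $(\sigma,m)^{-1}=(\sigma,-m)$ is defined only when $\sigma\neq0$.

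**Addition:** This is the commutative operation given, for $m\leq n$, by

$$(\sigma,m)+(\tau,n)=\begin{cases}(\sigma,m)&\text{if } m<n;\\ (\sigma\oplus\tau,m)&\text{if } m=n,\end{cases}$$

where $\sigma\oplus\tau$ is $\sigma$ if $\sigma=\tau$, and $0$ otherwise. Also $-(\sigma,m)=(-\sigma,m)$ and $a-b=a+(-b)$.

**Ordering:** We write $a>b$ when $a-b$ has sign $+$, and $a\geq b$ when $a>b$ or $a=b$.

## 4 Soundness and Completeness of the Calculus

### 4.1 Representation by Preimages

For $I\subseteq\mathbb{R}$ and $T\subseteq\mathcal O$, write

$$[I]=\{h\in\mathcal O: h(0)\in I\},\qquad T(0)=\{t(0):t\in T\}.$$

Since evaluation is onto, $[I](0)=I$. Let $I_+$ be the positive reals, $I_-$ the negative reals, and $I_0=\mathbb{R}$. The three definitions of section 3.1 then become one, valid also for the element $(0,\infty)$:

$$(\sigma,n)^*=\epsilon^n[I_\sigma].\tag{1}$$

We need the following instance of a standard property of group homomorphisms.

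**Lemma**

For $I\subseteq\mathbb{R}$ and $T\subseteq\mathcal O$, $\;[I]+T=[I+T(0)]$.

*Proof.* Both sides lie in $\mathcal O$. An element $h\in\mathcal O$ belongs to the left side iff $h-t\in[I]$ for some $t\in T$, that is, iff $h(0)-t(0)\in I$ for some $t\in T$. This says that $h(0)\in I+T(0)$. ∎

**Theorem 1**

Let $a,b,c\in\mathbb{R}^o$, where $c$ has non-zero sign. Then

(i) $a$ has sign $0$ if and only if $0\in a^*$;

(ii) $(a+b)^*=a^*+b^*$, $\ (ab)^*=a^*b^*$, $\ (-a)^*=-(a^*)$ and $(c^{-1})^*=(c^*)^{-1}$;

(iii) $a=b\iff a^*=b^*$, and $a>b\iff a^*>b^*$.

*Proof.* Write $a=(\sigma,m)$ and $b=(\tau,n)$.

(i) By definition, $a^*$ has only positive elements if $\sigma=+$, has only negative elements if $\sigma=-$, and contains $0$ if $\sigma=0$.

(ii) For the sum we may assume $m\leq n$. Let $\delta=\epsilon^{n-m}$ if $m<n$, and $\delta=1$ if $m=n$, so that $\delta\in\mathcal O$ and $\epsilon^n=\epsilon^m\delta$. By (1) and the Lemma,

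$$a^*+b^*=\epsilon^m\big([I_\sigma]+\delta[I_\tau]\big)=\epsilon^m\big[I_\sigma+\delta(0)I_\tau\big].\tag{2}$$

If $m<n$ then $\delta(0)=0$, and the set in the last bracket is $I_\sigma$. If $m=n$ it is $I_\sigma+I_\tau$. This is $I_\sigma$ for equal signs and $\mathbb{R}$ for unequal signs, so it is $I_{\sigma\oplus\tau}$. Thus (2) equals $(a+b)^*$.

For the other operations put $G=[I_+]$, so that the three sets $[I_\sigma]$ are $G$, $-G$ and $\mathcal O$. Since $G$ is a multiplicative group with $1\in G\subseteq\mathcal O$, and $\mathcal O$ is a ring,

$$GG=G^{-1}=G,\qquad G\mathcal O=\mathcal O\mathcal O=-\mathcal O=\mathcal O.$$

Hence $[I_\sigma][I_\tau]=[I_{\sigma\otimes\tau}]$ and $-[I_\sigma]=[I_{-\sigma}]$, and $[I_\sigma]^{-1}=[I_\sigma]$ for $\sigma\neq0$. Restoring the powers of $\epsilon$ in (1) gives the remaining three identities.

(iii) The set $a^*$ determines $\sigma$, as in (i). It also determines $m$, which is the least order of its elements. So $a^*=b^*$ implies $a=b$. Finally, $a-b$ has sign $+$ iff all elements of $(a-b)^*=a^*-b^*$ are positive, that is, iff $a^*>b^*$. ∎

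Note that cancellation of leading terms needed no separate argument. It enters only through the equation $I_++I_-=\mathbb{R}$.

### 4.2 Arithmetic Formulae

An ***arithmetic formula*** is built from symbols $x_1,x_2,\ldots$ by sums, products, negatives and inverses, with no symbol used twice. An ***instantiation*** assigns values to a set of symbols including those of the formula; different symbols may receive the same value.

An instantiation $\underline a$ in $\mathbb{R}^o$ gives an instantiation $\underline a^*$ by sets, $x_i\mapsto\underline a(x_i)^*$. A formula $\varphi$ can therefore be evaluated at $\underline a$, at $\underline a^*$, or at any interpretation $\underline r$ of $\underline a$. Its value is 'undefined' if at any stage it calls for an inverse which is not defined. An inequality with an undefined side counts as false. Write

$$\varphi\langle\underline a\rangle=\{\varphi(\underline r):\underline r\text{ is an interpretation of }\underline a\},$$

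a set which may contain the value 'undefined'.

**Theorem 2**

Let $\varphi$ and $\psi$ be arithmetic formulae, with respective instantiations $\underline a$ and $\underline b$ in $\mathbb{R}^o$. Then

(i) $\varphi(\underline a)$ is undefined $\iff\varphi(\underline a^*)$ is undefined $\iff\varphi(\underline r)$ is undefined for some interpretation $\underline r$ of $\underline a$;

(ii) if $\varphi(\underline a)$ is defined, then $\varphi(\underline a)=\psi(\underline b)\iff\varphi(\underline a^*)=\psi(\underline b^*)\iff\varphi\langle\underline a\rangle=\psi\langle\underline b\rangle$;

(iii) $\varphi(\underline a)>\psi(\underline b)\iff\varphi(\underline a^*)>\psi(\underline b^*)\iff\varphi(\underline r)>\psi(\underline s)$ for all interpretations $\underline r$ of $\underline a$ and $\underline s$ of $\underline b$.

The step from Theorem 1 to Theorem 2 is the familiar argument that interval arithmetic is exact when each variable occurs once (see [Moore, 66]).

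*Proof.* We show by induction on $\varphi$ that one of the following holds:

(A) $\varphi(\underline a)$ and $\varphi(\underline a^*)$ are defined, and $\varphi(\underline a)^*=\varphi(\underline a^*)=\varphi\langle\underline a\rangle$;

(B) $\varphi(\underline a)$ and $\varphi(\underline a^*)$ are undefined, and $\varphi\langle\underline a\rangle$ contains 'undefined'.

A symbol satisfies (A), and a formula inherits (B) from any subformula. So suppose that the immediate subformulae of $\varphi$ satisfy (A). If $\varphi=\chi^{-1}$ and $\chi(\underline a)$ has sign $0$, then $0\in\chi(\underline a^*)=\chi\langle\underline a\rangle$ by Theorem 1(i), which gives (B). Otherwise, again by Theorem 1(i), all the evaluations are defined. The two parts of a sum or product share no symbol, so their interpretations can be chosen independently. Hence $\varphi\langle\underline a\rangle$ is obtained by applying the last operation of $\varphi$ elementwise to the value sets of its parts, and Theorem 1(ii) gives (A).

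This proves (i). When $\varphi$ and $\psi$ both satisfy (A), parts (ii) and (iii) are Theorem 1(iii). If $\varphi$ satisfies (A) and $\psi$ satisfies (B), the three equalities in (ii) are all false. If either satisfies (B), the three conditions in (iii) are all false. ∎

## 5 Soundness and Completeness of the Decision Theory

### 5.1 Probability and Expectation

Let $\Omega$ be finite. A *probability function* with values in $\mathbb{R}^o$ or $\mathbb{R}^*$ is a function $P$ on the subsets of $\Omega$ which is monotone, is additive on disjoint sets, and has $P(\emptyset)=0$ and $P(\Omega)=1$. A *utility function* $U$ is any function on $\Omega$ with values in the same system. Its expectation is

$$P(U)=\sum_{\omega\in\Omega}P(\omega)U(\omega).$$

(Addition in $\mathbb{R}^o$ is associative by Theorem 1, since addition of sets is.) A ***probabilistic interpretation*** of an $\mathbb{R}^o$-valued $P$ is an interpretation which is itself a probability function.

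Theorem 2 does not directly give completeness here: probabilities must sum to $1$, so they cannot be interpreted independently. However, it is enough to vary the utilities. Similar use of fixed coefficients appears in tropical convexity; see [Loho and Végh, 19, Theorem 3.14] and [Maxwell and Smith, 23, Theorem 5.9]. The normalisation in the first half of the proof is from [Wilson, 95, section 6.1].

**Proposition**

Let $P$ and $U$ be $\mathbb{R}^o$-valued probability and utility functions for a finite set $\Omega$. Then $P$ has a probabilistic interpretation, and every probabilistic interpretation $R$ of $P$ satisfies

$$\{R(V):V\text{ is an interpretation of }U\}=P(U)^*.$$

*Proof.* Since $G=1^*$, Theorem 1 gives $Ga^*=a^*$ for all $a$. By monotonicity $P(\omega)\geq0$, so $P(\omega)^*=\epsilon^nG$ for some $n\in\mathbb{Z}\cup\{\infty\}$.

Choose $w(\omega)\in P(\omega)^*$ for each $\omega$, and extend $w$ additively to subsets. Then $w$ is non-negative, and $w(A)\in P(A)^*$ for all $A$ by Theorem 1. In particular $w(\Omega)\in G$, so $w/w(\Omega)$ is a probabilistic interpretation of $P$.

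Now let $R$ be any probabilistic interpretation. Since $G$ is a group, $R(\omega)G=P(\omega)^*$. The values $V(\omega)$ range independently over the sets $U(\omega)^*=G\,U(\omega)^*$, so $R(V)$ ranges over

$$\sum_\omega R(\omega)\,G\,U(\omega)^*=\sum_\omega P(\omega)^*U(\omega)^*=P(U)^*.\qquad∎$$

### 5.2 Comparing Two Options

**Theorem 3**

For $i=1,2$, let $P_i$ and $U_i$ be $\mathbb{R}^o$-valued probability and utility functions for a finite set $\Omega$. The following are equivalent:

(i) $P_1(U_1)>P_2(U_2)$;

(ii) $R_1(V_1)>R_2(V_2)$ whenever each $R_i$ is a probabilistic interpretation of $P_i$ and each $V_i$ is an interpretation of $U_i$.

*Proof.* By the Proposition, (ii) says that $P_1(U_1)^*>P_2(U_2)^*$. By Theorem 1(iii), this is equivalent to (i). ∎

The proof also shows that (ii) need only be tested for a single pair $R_1,R_2$, chosen arbitrarily.

## 6 Discussion

The algebra behind Theorem 1 is known under other names. After reversing the order of the exponents, $\mathbb{R}^o$ is the symmetrised max-plus semiring of [Max Plus, 90], taken over the integers. The cosets of $G$, together with $\{0\}$, form a quotient hyperfield in the sense of [Krasner, 83]. Quotients of this kind are computed for Hahn series in [Bowler and Su, 20, Theorem 7.5], and for non-archimedean real closed fields in [Kuhlmann et al., 21, Example 3.6]. The passage from the hyperfield to the semiring is described in [Bowler and Su, 20, Appendix B] and, for ordered valued fields, in [Akian et al., 23]. That work is the closest to ours, and its aims are much more general.

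As a route to Theorem 1 it has two stages. One first finds the sum of two cosets, which is a multivalued rule with four cases. One then finds the arithmetic of the unions of cosets which these sums produce; these unions are the sets $(0,n)^*$. Formula (1) puts the cosets and the unions on the same footing, so equation (2) covers the addition in both stages. Since (2) is a chain of equalities, there is also no separate argument for soundness and for completeness, and no decomposition to construct.

The Lemma also bears on a question in [Wilson, 95, section 8], where it is suggested that a calculus which retains leading coefficients may have to lose distributivity or completeness. This is so if completeness includes the sum and product identities of Theorem 1(ii). Such a calculus has elements $p$ and $q$ with meanings $[\{1\}]$ and $[\{-1\}]$. By the Lemma, $z=p+q$ has meaning $[\{0\}]=\epsilon\mathcal O$. Then $z(p+q)$ has meaning $\epsilon^2\mathcal O$, whereas $zp+zq$ has meaning $\epsilon\mathcal O$, so distributivity fails. The obstruction is the same as in [Bowler and Su, 20, Example 1.4].
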